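# Fair and Risk-Averse Worker Selection with Mean-Variance Regret Independent of the Crowd Size and the Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile crowdsourcing platform must learn which workers perform well and steadily while sharing tasks among them fairly. Chen, Cai, and Zhang model this as a mean-variance bandit that selects $L$ of $K$ workers in each of $T$ rounds. For a fixed utility function and risk tolerance, they obtain mean-variance regret $O(\sqrt{LKT\log T})$ and fairness regret $O(L\sqrt{LKT\log T})$. In this paper, we reduce the mean-variance regret to $O(L)$ under the same assumptions, uniformly in the number of workers, the horizon, and the reward distributions. The accompanying fairness regret is $O(\sqrt{LT(K+L\log T)})$, and $O(\sqrt{LT(K+\log T)})$ for independent workers. For $L\le 0.9K$ and horizons beyond a constant multiple of $K/L$, we prove that the order $L$ is optimal and that neither fairness bound can be improved while keeping it. We also determine the optimal fairness regret, up to absolute constants, for every larger budget on the mean-variance regret.**

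***Index Terms*—Mobile crowdsourcing, mean-variance bandit, utility-based fairness, minimax regret, regret tradeoff.**

## I. Introduction

Mobile crowdsourcing platforms distribute sensing and computing tasks over a crowd of vehicles, phones, and sensors. Usually only a small part of the crowd is active in any round, and the quality of a worker becomes known only through completed tasks. A platform wants workers whose performance is high and stable. It also needs to give each worker a reasonable share of the tasks, so that the crowd keeps participating.

Bandit models make these goals precise. Wang et al. [2] required each arm to be played in proportion to its merit and obtained $\widetilde O(\sqrt{KT})$ reward and fairness regret. Chen et al. [3] extended this criterion to combinatorial selection with delays. Chen, Cai, and Zhang [1] combined it with the mean-variance measure of risk-averse bandits [4]. Their main result [1, Theorem II.6] bounds the mean-variance regret of their MVFQ algorithm by $O(\rho\sqrt{LKT\log T})$ and its fairness regret by $O(\frac{\rho ML}{\lambda}\sqrt{LKT\log T})$. Here $\rho$ is the risk tolerance, and the utility is $M$-Lipschitz and at least $\lambda$.

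These guarantees leave two questions open. First, must the loss in quality grow with the crowd and the horizon? The $\Omega(\sqrt{KT})$ lower bound discussed in [2] uses an infinitely steep utility, so it does not apply to a fixed Lipschitz one. The crowd size is a particular obstacle, since merely trying every worker once can cost order $K$. Second, how much fairness must be given up to make this loss small?

Small regret is known in some neighboring problems. For safe linear bandits, Gangrade et al. [5] err on the rewarding side of an unknown constraint and obtain instance-dependent $O(\log^2T)$ regret with $\widetilde O(\sqrt T)$ violation. Satisficing bandits admit constant, gap-dependent regret against a known threshold [6]. We use the one-sided idea of [5], growing random subsets of arms as in many-armed bandits [7], and the conversion of rewards into bits from [8].

**Main Contributions.** We design an algorithm, MVFT, whose mean-variance regret is $O(L)$ for fixed $\rho$ and $M/\lambda$. The bound involves neither $K$, nor $T$, nor any gap between workers. It holds even during the period in which most workers have never been selected.

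We also prove matching lower bounds for the whole tradeoff between the two regrets. For independent workers, their separate minimax orders can be attained together exactly when $\log T=O(K)$. When rewards within a round may be dependent, the condition becomes $\log T=O(K/L)$.

## II. Fair Mean-Variance Bandit with Tilted Utilities

In this section, we recall the quantitative feedback model of [1] and give our algorithm and its guarantee. All proofs are in the Appendix.

### A. Problem Formulation

At round $t$, the platform chooses $\boldsymbol p_t\in[0,1]^K$ with $\sum_i p_{i,t}=L<K$. It draws a set $S_t$ of $L$ workers with these inclusion probabilities and observes $r_{i,t}\in[0,1]$ for $i\in S_t$. The reward vectors are i.i.d. over rounds. Worker $i$ has mean $\mu_i$, variance $\sigma_i^2$, and mean-variance $w_i=\rho\mu_i-\sigma_i^2$, where $\rho>0$.

Rewards within a round may be arbitrarily dependent, in which case we set $D=L$. If they are known to be independent, we set $D=1$. The known utility $f$ satisfies the assumptions of [1].

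**Assumption II.1.** $f\ge\lambda>0$, and $(L-1)f(w)\le (K-1)f(w')$ for all $w,w'$.

**Assumption II.2.** $f$ is $M$-Lipschitz.

The optimal fair policy is $p_i^*=Lf(w_i)/\sum_{i'}f(w_{i'})$. With $y_+=\max\{y,0\}$, the mean-variance regret and the fairness regret are

$$\mathrm{MR}_T=\sum_{t=1}^T\Big(\sum_{i=1}^K(p_i^*-p_{i,t})w_i\Big)_+,\qquad \mathrm{FR}_T=\sum_{t=1}^T\sum_{i=1}^K|p_i^*-p_{i,t}|.$$

A surplus in one round therefore cannot offset a loss in another.

We normalize the problem by setting

$$s=\rho+\tfrac12,\quad \kappa=\max\Big\{1,\frac{sM}{\lambda}\Big\},\quad x_i=\frac{w_i+1/2}{s},\quad u(y)=\frac{f(sy-1/2)}{\min_{[-1/2,\rho]}f}.$$

Then $x_i\in[0,1]$, and $u$ is $\kappa$-Lipschitz on $[0,1]$. Its range is an interval $[1,\Lambda]$ with $\Lambda\le2\kappa$ and $(L-1)\Lambda\le K-1$.

For $P\subseteq[K]=\{1,\dots,K\}$, write $\langle a\rangle_P=|P|^{-1}\sum_{i\in P}a_i$ and $\|a\|_P=\langle a^2\rangle_P^{1/2}$. We omit the subscript when $P=[K]$. Products and functions of vectors are coordinatewise. The symbol $C$ denotes an absolute constant and $C_\kappa$ a constant bounded by a fixed polynomial in $\kappa$. Both may change between occurrences.

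### B. Algorithm Description

Algorithm 1, *Mean-Variance Fair learning with Tilted utilities* (MVFT), runs in epochs. Each epoch evaluates a random pool of workers. The pool doubles until it contains the whole crowd, after which the number of samples per worker doubles.

Two rewards $r,r'$ of worker $i$ are converted into one *bit* by tossing a coin with success probability

$$\frac{\rho(r+r')-(r-r')^2+1}{2s}\in[0,1].$$

This bit is exactly Bernoulli$(x_i)$. Hence the distribution of a worker's estimate depends only on that worker's mean-variance.

The rounding scheme RRS is dependent rounding [9] performed in a fixed order, also called pivotal sampling. It returns $L$ workers with the prescribed inclusion probabilities, and its inclusion indicators are negatively associated [10]. We write $\mathrm{clip}_I$ for projection onto an interval $I$.

**Algorithm 1** MVFT Algorithm

**Input:** $u,\kappa,\rho,K,L,D$, and a tradeoff parameter $\ell\in[0,\infty]$.

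**Init:** $m_0=\min\{K,\lceil3\Lambda L\rceil\}$ and $n_0=\lceil(10\kappa)^6\rceil$. Let $I=[1,\Lambda]$ if $m_0=K$, and $I=[\frac12,\Lambda+\frac12]$ otherwise.

For $j=0,1,2,\dots$:

1. Draw a fresh uniformly random pool $P_j\subseteq[K]$ of size $m_j$. If $j=0$, set $P_{-1}=P_0$ and $h\equiv1$.
2. Set $\boldsymbol p=Lg/G$, where
$$g_i=\frac{\mathbb 1_{\{i\in P_j\}}}{4m_j}+\frac{(h_i-1/4)\mathbb 1_{\{i\in P_{j-1}\}}}{|P_{j-1}|},\qquad G=\sum_i g_i=\langle h\rangle_{P_{j-1}}.$$
3. For $\tau_j=\lceil32m_jn_jG/L\rceil$ rounds, select $\mathrm{RRS}(L,\boldsymbol p)$. Keep each observed reward of $i\in P_j$ independently with probability $1/(4m_jg_i)$.
4. For $i\in P_j$, convert the first $2n_j$ rewards kept in this epoch into $n_j$ bits, and let $\hat x_i$ be their average. If fewer were kept, set $\hat x_i=0$. Let $\hat u_i=u(\hat x_i)$.
5. Let $c=\langle\hat u\hat x\rangle_{P_j}/\langle\hat u\rangle_{P_j}$ and $h_i(\eta)=\mathrm{clip}_I\big(\hat u_i+\eta(\hat x_i-c)\big)$.
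6. If $m_j<K$, set $\eta=4\kappa$ and $(m_{j+1},n_{j+1})=(\min\{2m_j,K\},n_j)$.
7. If $m_j=K$, set $(m_{j+1},n_{j+1})=(K,2n_j)$. Take the largest $\eta\in[0,4\kappa]$ with $\|h(\eta)-\hat u\|\le14\kappa b_j$, where
$$\ell_j=\min\{\ell,\log n_j\},\qquad b_j^2=(7+4D\ell_j/K)/n_j.$$
8. Set $h=h(\eta)$.

The vector $\boldsymbol p$ is always feasible. If $m_0=K$, then $g=h/K$, and $p_i\le1$ follows from $(L-1)\Lambda\le K-1$. Otherwise $G\ge1/2$ gives $p_i\le L(2\Lambda+1)/m_0\le1$.

Step 5 tilts the estimated utilities toward better workers. Informally, if the qualities have spread $\nu$, the full tilt gains order $\nu^2$ per task. The noise in this gain is of order $\nu/\sqrt N$, where $N$ is the effective number of observations of *all* workers together. The gain can thus dominate long before the individual workers are estimated accurately. Step 7 limits the tilt to protect fairness.

**Theorem II.3.** *Under Assumptions II.1 and II.2, for every $\ell\in[0,\infty]$ and $T\ge1$, MVFT satisfies*

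$$\mathbb E[\mathrm{MR}_T]\le sC_\kappa L+Cs\kappa e^{-\ell}\sqrt{DLT},$$

$$\mathbb E[\mathrm{FR}_T]\le C\kappa\sqrt{LT\big(K+D\min\{\ell,\log T\}\big)}+\min\{C_\kappa K,2LT\}.$$

*In particular, for fixed $\rho$ and $M/\lambda$, the choice $\ell=\infty$ gives mean-variance regret $O(L)$ and fairness regret $O(\sqrt{LT(K+D\log T)})$ at all horizons simultaneously.*

**Remark II.4.** The proof uses the rewards only through the bits. It therefore also covers merit based on the mean alone, giving reward regret $O(1)$ in the multi-armed setting of [2] and $O(L)$ in the setting of [3] without delays. The constant $C_\kappa$ is large and has not been optimized. The mean-variance bound of [1] does not involve $M/\lambda$, so it can still be smaller for steep utilities and short horizons.

## III. Fair Mean-Variance Bandit with a Regret Budget

In this section, we show that the tradeoff in Theorem II.3 is optimal.

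### A. Problem Formulation

Fix $K,L,T,D,\rho,M,\lambda$. For a given utility, an algorithm *meets budget $B$* if $\mathbb E[\mathrm{MR}_T]\le sB$ on every instance. Consider the smallest worst-case expected fairness regret of such an algorithm, and let $\mathrm{FR}_T^*(B)$ be its supremum over admissible utilities.

Throughout this section, $L\le0.9K$ and $sM/\lambda\ge1$. We write $\log_+y=(\log y)_+$.

### B. Lower Bounds

**Theorem III.1.** *There is a nondecreasing admissible utility, independent of $K,L,T$, with the following properties whenever $T\ge7\kappa^2\max\{K/L,\log T\}$.*

*(i) Every algorithm has $\mathbb E[\mathrm{MR}_T]\ge s\kappa L/C$ on some instance.*

*(ii) Every algorithm that meets a budget $B\ge L$ has, on some instance,*

$$\mathbb E[\mathrm{FR}_T]\ge\frac{\kappa}{C}\sqrt{LT\Big(K+D\log_+\frac{\kappa\sqrt{DLT}}{B}\Big)}.$$

**Corollary III.2.** *For $T\ge C_\kappa K/L$ and every $B\ge C_\kappa L$,*

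$$\mathrm{FR}_T^*(B)=\Theta\left(\kappa\sqrt{LT\Big(K+D\log_+\frac{\kappa\sqrt{DLT}}{B}\Big)}\right),$$

*with absolute constants in $\Theta(\cdot)$.*

For fixed $\rho$ and $M/\lambda$, the minimax mean-variance regret is therefore $\Theta(L)$. At this order, the optimal fairness regret is $\Theta(\sqrt{LT(K+D\log T)})$. Without a budget it is $\Theta(\sqrt{LKT})$. The two agree exactly when $D\log T=O(K)$.

## IV. Conclusion

In this paper, we showed that the minimax mean-variance regret of fair worker selection is governed by the number of tasks per round, regardless of the crowd size and the horizon. We also determined the fairness cost of each regret budget, for both independent and dependent workers. The optimal dependence of the mean-variance regret on $\kappa$ remains open, since our lower bound is linear and our upper bound is polynomial. Our results concern quantitative feedback and do not cover the preference feedback model of [1].

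## Appendix

### A. Proof of Theorem II.3

*Proof.* We bound the mean-variance regret in Part 1 and the fairness regret in Part 2. Besides standard concentration inequalities, we use three published facts.

- Independent negatively associated (NA) families are jointly NA. Functions of disjoint subfamilies that are all nondecreasing, or all nonincreasing, are again NA. If they are nonnegative, the expectation of their product is at most the product of their expectations [11].
- Let $F_i\ge0$ be functions of independent variables, each of which enters at most $D$ of the $F_i$. Then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^D)^{1/D}$ (Finner's inequality [12]).
- A convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement [13, Theorem 4].

We write $a\lesssim b$ for $a\le C_\kappa b$, and $\|X\|_{(k)}=(\mathbb E|X|^k)^{1/k}$. Define

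$$u_i=u(x_i),\qquad \bar x=\langle ux\rangle/\langle u\rangle,\qquad v=x-\bar x,\qquad \nu=\|v\|.$$

Then $\langle uv\rangle=0$ and $|v_i|\le1$. Let $\varphi(y)=\min\{y,1/y\}$, with $\varphi(0)=0$. Summing two geometric series gives

$$\sum_{k\in\mathbb Z}\varphi(2^{k/2}y)\le7\qquad(y\ge0).\tag{1}$$

Let the algorithm run indefinitely. Fix an epoch $j$ and write $(m,n,b,P,P')=(m_j,n_j,b_j,P_j,P_{j+1})$. The symbols $\hat x,\hat u,c,\eta,h$ refer to the end of epoch $j$, and $\xi=\hat x-x$.

In each round of epoch $j+1$, we have $\sum_i(p_i^*-p_i)w_i=sLR/G$, where $G=\langle h\rangle_P\ge1/2$ and

$$R=-\langle hv\rangle_P+\tfrac14\big(\langle v\rangle_P-\langle v\rangle_{P'}\big).\tag{2}$$

Since $m_{j+1}n_{j+1}\le2mn$,

$$\tau_{j+1}L/G\le68mn.\tag{3}$$

Thus epoch $j+1$ adds at most $68s\,mnR_+$ to the mean-variance regret. As $\tau_j\ge16mn/L$, it starts by round $T$ only if $mn\le LT$.

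**Part 1: Proof of the Mean-Variance Regret Upper Bound**

We need four lemmas. In them we condition on the history before $P$ is drawn.

In each round of epoch $j$, every worker in $P$ has a reward kept with the same probability. Neither this probability nor $\tau_j$ depends on $P$, and the expected number kept is at least $8n$. Let $J_i$ indicate that fewer than $2n$ rewards of worker $i$ are kept. Given $P$, the $J_i$ are NA. They have a common mean $\pi$ that does not depend on $P$, and $\pi\le e^{-n}$ by the Chernoff bound.

For a function $\psi$ on $[0,1]$, define

$$\mathcal B\psi(y)=(1-\pi)\,\mathbb E\psi\big(\mathrm{Bin}(n,y)/n\big)+\pi\psi(0).$$

The selections and keeping decisions of the epoch are independent of its rewards. Hence $\mathbb E[\psi(\hat x_i)\mid P]=\mathcal B\psi(x_i)$ for $i\in P$.

**Lemma A.1.** *Let $\psi$ be 1-Lipschitz, let $a\in[-1,1]^K$ be fixed, and let $1\le k\le6$.*

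*(i) For $i\in P$, $\mathbb E\xi_i^2\le1/n$ and $\mathbb E|\xi_i|^3\le Cn^{-3/2}$. Also $|\mathcal B\psi-\psi|\le n^{-1/2}$.*

*(ii) If $m=K$, then $\mathbb P(\|\xi\|>b)\le e^{-4K/D-4\ell_j}$.*

*(iii) Conditionally on $P$,*
$$\big\|\langle a(\psi(\hat x)-\mathcal B\psi(x))\rangle_P\big\|_{(k)}\le C\|a\|_P\sqrt{D/(mn)}.$$

*(iv) The variable $X=\langle a\rangle_P-\langle a\rangle$ satisfies $\|X\|_{(2)}\le\|a\|/\sqrt m$ and $\|X\|_{(k)}\le C(\|a\|/\sqrt m+1/m)$. The same holds for $P'$.*

*Proof.* Condition on the selections and keeping decisions. If $J_i=0$, Hoeffding's inequality gives $\mathbb P(|\xi_i|\ge y)\le2e^{-2ny^2}$, and so $\mathbb Ee^{n\xi_i^2}\le3$. If $J_i=1$, then $|\xi_i|\le1$. Removing the conditioning yields the third moment bound and $\mathbb E\xi_i^2\le1/(4n)+e^{-n}\le1/n$. The last computation holds for any value of $x_i$ in $[0,1]$, so it also bounds $|\mathcal B\psi-\psi|$. This proves (i).

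Under the same conditioning, Finner's inequality applies to functions of the individual $\hat x_i$. Indeed, a round's reward vector affects at most $L$ estimates, and for independent workers the estimates are independent. Combining this with negative association gives

$$\mathbb Ee^{nK\|\xi\|^2/D}\le3^{K/D}\big(1+\pi(e^{n/D}-1)\big)^K\le(3e)^{K/D}\le e^{3K/D},$$

where we used $e^{n/D}-1\le e^n/D$. Markov's inequality proves (ii).

For (iii), put $\beta_i=\mathbb E\psi(\mathrm{Bin}(n,x_i)/n)$ and write

$$\psi(\hat x_i)-\mathcal B\psi(x_i)=(1-J_i)(\psi(\hat x_i)-\beta_i)+(J_i-\pi)(\psi(0)-\beta_i).$$

By bounded differences and Finner's inequality, the $a$-weighted sum of the first terms has moment generating function at most $\exp(D\theta^2\sum_{i\in P}a_i^2/(8n))$.

The centered variable $J_i-\pi$ satisfies $\mathbb P(|J_i-\pi|\ge y)\le2e^{-ny^2}$, so $\mathbb Ee^{\theta(J_i-\pi)}\le e^{C\theta^2/n}$. Split the weighted sum of the second terms according to the sign of $a_i(\psi(0)-\beta_i)$. By negative association, each part has moment generating function at most $\exp(C\theta^2\sum_{i\in P}a_i^2/n)$. These three sub-Gaussian bounds imply (iii).

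Finally, (iv) follows by comparison with sampling with replacement, using the variance formula and Bernstein's inequality. □

The next lemma shows that the expected tilt gains order $\nu^2$, even if $\nu$ is far below the estimation error of each worker.

**Lemma A.2.** *Suppose that $m_0<K$ and $|c_0-\bar x|\le3\kappa/\sqrt n$. Let $\phi(y)=\mathrm{clip}_I(u(y)+4\kappa(y-c_0))$ and $\Phi=\mathcal B\phi$. Then $\langle\Phi(x)v\rangle\ge\nu^2/6$.*

*Proof.* The function $\phi$ is nondecreasing and $5\kappa$-Lipschitz. Where $|y-c_0|\le1/(8\kappa)$, clipping is inactive and its difference quotients are at least $3\kappa$. Put $\Psi=\Phi-u$. Since $\sqrt n\ge1000\kappa^3$, Lemma A.1(i) gives

$$|\Phi-\phi|\le\frac{5\kappa}{\sqrt n}\le0.005,\qquad|\Psi(\bar x)|\le\frac{5\kappa+12\kappa^2}{\sqrt n}\le\frac{0.017}{\kappa}.\tag{4}$$

Let $U=\{y\in[0,1]:|y-c_0|\le1/(16\kappa)\}$, an interval containing $\bar x$. For $y\in U$ and $X\sim\mathrm{Bin}(n-1,y)$, differentiating the binomial probabilities gives

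$$\Phi'(y)=(1-\pi)\,n\,\mathbb E\big[\phi((X+1)/n)-\phi(X/n)\big].$$

By Chebyshev's inequality, with probability at least $15/16$ both arguments are within $3/\sqrt n\le1/(16\kappa)$ of $y$. Hence $\Phi'(y)\ge(1-\pi)\frac{15}{16}\cdot3\kappa\ge2\kappa$. The difference quotients of $\Psi$ on $U$ are therefore at least $\kappa\ge1$.

For $y\notin U$, the difference $\phi(y)-u(y)$ has the sign of $y-\bar x$ and magnitude at least $1/4$. By (4), $\Psi(y)-\Psi(\bar x)$ has that sign and magnitude at least $1/5$. In both cases,

$$(\Psi(y)-\Psi(\bar x))(y-\bar x)\ge(y-\bar x)^2/5.$$

Moreover, $\langle uv\rangle=0$ gives $u(\bar x)\langle v\rangle=-\langle(u-u(\bar x))v\rangle$, so $|\langle v\rangle|\le\kappa\nu^2$. Consequently,

$$\langle\Phi(x)v\rangle=\langle\Psi(x)v\rangle\ge\nu^2/5-|\Psi(\bar x)|\kappa\nu^2\ge\nu^2/6.\qquad\square$$

**Lemma A.3.** *Suppose that $m_0<K$. Let $R^\circ$ be the expression (2) with $h$ replaced by $h(4\kappa)$, and let $N=mn/D$. Then*

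$$mn\,\mathbb ER^\circ_+\lesssim D\,\varphi(\nu\sqrt N).$$

*Proof.* We may assume $\nu>0$. If $m=K$, the errors in Lemma A.1(iv) vanish. Otherwise $n=n_0$, so $1/m\lesssim1/N$. In either case we may use Lemma A.1(iv) with $N$ in place of $m$, at the cost of a factor $C_\kappa$.

Let $c_0\in[0,1]$ be the number for which $\psi(y)=u(y)(y-c_0)$ satisfies $\langle\mathcal B\psi(x)\rangle=0$. The function $\chi(y)=u(y)(y-\bar x)$ is $3\kappa$-Lipschitz, and $\langle\chi(x)\rangle=0$. Therefore

$$|c_0-\bar x|=\frac{|\langle\mathcal B\chi(x)-\chi(x)\rangle|}{\langle\mathcal Bu(x)\rangle}\le\frac{3\kappa}{\sqrt n},$$

and Lemma A.2 applies. Also $|c-c_0|\le|\langle\psi(\hat x)\rangle_P|$, where $\psi$ is $3\kappa$-Lipschitz and bounded by $2\kappa$. Parts (iii) and (iv) of Lemma A.1 yield

$$\|c-c_0\|_{(6)}\lesssim N^{-1/2}.\tag{5}$$

Applying part (iv) to $a=v^2$, for which $\|a\|\le\nu$, gives the second of the bounds

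$$\mathbb E\|v\|_P^2=\nu^2,\qquad\big\|\,\|v\|_P\big\|_{(6)}\lesssim\nu+N^{-1/2}.\tag{6}$$

Since $|h_i(4\kappa)-\phi(\hat x_i)|\le4\kappa|c-c_0|$, Lemma A.2 implies $R^\circ\le Z-\nu^2/6$, where

$$\begin{aligned}Z={}&|\langle\Phi(x)v\rangle_P-\langle\Phi(x)v\rangle|+|\langle v\rangle_P-\langle v\rangle_{P'}|\\&+|\langle(\phi(\hat x)-\Phi(x))v\rangle_P|+4\kappa|c-c_0|\,\|v\|_P.\end{aligned}$$

Bound the first two terms by Lemma A.1(iv), the third by Lemma A.1(iii) and (6), and the fourth by (5), (6), and Cauchy–Schwarz. With $y=\nu\sqrt N$, we get

$$\mathbb EZ\lesssim y/N,\qquad\|Z\|_{(3)}\lesssim(y+1)/N.$$

For $y\le1$, this gives $N\,\mathbb ER_+^\circ\lesssim y$. For $y>1$, use $(Z-a)_+\le Z^3/a^2$ with $a=y^2/(6N)$ to obtain $N\,\mathbb ER_+^\circ\lesssim(y+1)^3/y^4\lesssim1/y$. Multiplying by $D$ finishes the proof. □

We next examine Step 7. When $m=K$, set

$$d=h-u,\qquad\delta=c-\bar x,\qquad z=\hat u-u+\eta(\xi-\delta).$$

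Then $R=-\langle dv\rangle$ and $h=\mathrm{clip}_I(u+\eta v+z)$. Since $u_i\in I$,

$$d_i\text{ lies between }0\text{ and }\eta v_i+z_i.\tag{7}$$

We have $\langle\hat u\rangle\delta=\langle\hat u\xi\rangle+\langle(\hat u-u)v\rangle$. We also have $\|\hat u\|\le\langle\hat u\rangle+\|\hat u-u(c)\|\le\langle\hat u\rangle+\kappa\|\hat x-c\|$. Hence

$$|\delta|\le\|\xi\|\big(1+\kappa\|\hat x-c\|+\kappa\nu\big)\le3\kappa\|\xi\|.\tag{8}$$

Finally, $\|d\|\le14\kappa b+\kappa\|\xi\|$, so Lemma A.1(i) gives

$$(\mathbb E\|d\|^2)^{1/2}\le15\kappa b.\tag{9}$$

**Lemma A.4.** *Suppose that $m=K$, $\|\xi\|\le b$, and $R>0$. Then $\eta\ge1$. If also $m_0<K$, then $\eta=4\kappa$.*

*Proof.* Suppose that $\eta<4\kappa$. By continuity, $\eta>0$ and $\|h-\hat u\|=14\kappa b$. Thus $\|d\|\ge13\kappa b$. By (7),

$$0>\eta\langle dv\rangle\ge\|d\|^2-\|d\|\,\|z\|.$$

It follows that $13\kappa b<\|z\|\le5\kappa b+\eta|\delta|$, that is,

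$$\eta|\delta|>8\kappa b.\tag{10}$$

Together with (8), this shows $\eta>1$.

If $m_0<K$, then $I$ extends at least $1/2$ beyond $\hat u_i$ on both sides. Therefore

$$|h_i-\hat u_i|\ge\min\{\eta|\hat x_i-c|,1/2\}\ge|\hat x_i-c|/2.$$

This gives $\|\hat x-c\|\le28\kappa b$ and $\nu\le\|\xi\|+\|\hat x-c\|+|\delta|\le32\kappa b$. Since $n\ge(10\kappa)^6$, we have $b^2\le(7+4\log n)/n\le(60\kappa^2)^{-2}$. The first inequality of (8) now gives $|\delta|\le b(1+60\kappa^2b)\le2b$, contradicting (10). □

We now sum over the epochs. Epoch $0$ costs at most $sL\tau_0\le34sm_0n_0\lesssim sL$. Let $\mathcal G_j$ be the event $\{\|\xi\|\le b\}$ if $m=K$, and the sure event otherwise.

*On $\mathcal G_j$, when $m_0<K$.* Step 6 and Lemma A.4 give $R_+\mathbb 1_{\mathcal G_j}\le R_+^\circ$. The product $m_jn_j$ doubles at every step, with at most one exception. Lemma A.3 and (1) therefore imply

$$\sum_jm_jn_j\,\mathbb E[R_+\mathbb 1_{\mathcal G_j}]\lesssim D\le L.$$

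*On $\mathcal G_j$, when $m_0=K$.* Here $K\le\lceil3\Lambda L\rceil\lesssim L$. If $R>0$, then $\eta\ge1$ by Lemma A.4. By (7), the term $-d_iv_i$ can then be positive only if $0<|v_i|<|z_i|$, and in that case $|d_i|\le|z_i|$. So for $v_i\ne0$,

$$-d_iv_i\le\min\{|z_i||v_i|,\ |z_i|^3/|v_i|\}.$$

By (8), $|z_i|\le5\kappa|\xi_i|+12\kappa^2\|\xi\|$. Lemma A.1(i) and Jensen's inequality give $\|z_i\|_{(3)}\lesssim n^{-1/2}$. Using (1),

$$\sum_jKn_j\,\mathbb E[R_+\mathbb 1_{\mathcal G_j}]\lesssim\sum_{i=1}^K\sum_j\varphi(|v_i|\sqrt{n_j})\lesssim L.$$

*Off $\mathcal G_j$.* Here $m=K$ and $R\le\|d\|$. Cauchy–Schwarz, (9), and Lemma A.1(ii) give

$$Kn\,\mathbb E[R_+\mathbb 1_{\mathcal G_j^c}]\le15\kappa Knb\,e^{-2K/D-2\ell_j}\le45\kappa Ke^{-2K/D}\sqrt n\,(e^{-\ell}+1/n).$$

The last step uses $b\sqrt n\le3e^{\ell_j}$. Sum over the doubling values $n\le LT/K$, and use $Ke^{-2K/D}\le D$ and $\sqrt Ke^{-2K/D}\le\sqrt D$. The total is at most $C\kappa(e^{-\ell}\sqrt{DLT}+D)$.

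Multiplying these sums by $68s$ proves the mean-variance bound.

**Part 2: Proof of the Fairness Regret Upper Bound**

The epochs up to and including the first with $m_j=K$ last at most $C_\kappa K/L$ rounds in total. A round costs at most $2L$, so these epochs contribute at most $\min\{C_\kappa K,2LT\}$.

In each later epoch $j+1$, the policy is proportional to $h$, and

$$\sum_i|p_i-p_i^*|\le\frac LG\big(\langle|d|\rangle+|\langle d\rangle|\big)\le\frac{2L}{G}\|d\|.$$

By (3) and (9), this epoch has expected fairness regret at most

$$C\kappa Knb\le C\kappa\sqrt{Kn(K+D\ell_j)}.$$

Only doubling values with $Kn\le LT$ contribute, and for them $\ell_j\le\min\{\ell,\log T\}$. Summing proves the fairness bound. The last assertion of the theorem follows from $\min\{C_\kappa K,2LT\}\lesssim\sqrt{LKT}$. □

### B. Proof of Theorem III.1

*Proof.* We use Bernoulli rewards with means $\mu\in[3/4,7/8]$. Their normalized mean-variance satisfies $dx/d\mu=(\rho+2\mu-1)/s\ge1$. It therefore covers an interval $[y_0,y_0+1/8]$. Two such distributions with values $x,x'$ have KL divergence at most $\frac{64}{7}(\mu-\mu')^2\le10(x-x')^2$.

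Let $\omega=1/(16\kappa)$ and choose

$$u(y)=1+\kappa\min\{(y-y_0)_+,\omega\},\qquad f(w)=\lambda u\big((w+1/2)/s\big).$$

This utility is $M$-Lipschitz, with values in $[\lambda,17\lambda/16]$. It satisfies Assumption II.1 because $L\le0.9K$. Put $k=\lfloor K/2\rfloor\ge K/3$.

**Part 1: Proof of the Separate Lower Bounds**

We use a standard Assouad-type construction with independent rewards. Draw independent uniform signs $\zeta_1,\dots,\zeta_k$. For $\epsilon\le\omega/2$, give workers $2i-1$ and $2i$ the values $y_0+\omega/2+\zeta_i\epsilon$ and $y_0+\omega/2-\zeta_i\epsilon$. Any remaining worker has value $y_0+\omega/2$. Then $p_{2i-1}^*-p_{2i}^*=\zeta_i\beta$, where $\beta=64L\kappa\epsilon/(33K)$. In particular, $k\beta\ge L\kappa\epsilon/3$.

Let $H_t$ be the history determining $\boldsymbol p_t$, including the algorithm's randomness. Put $\bar\zeta_{i,t}=\mathbb E[\zeta_i\mid H_t]$ and $\Delta_{i,t}=p_{2i-1,t}-p_{2i,t}$. Writing $\mathsf I$ for mutual information,

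$$\sum_i\mathbb E\bar\zeta_{i,t}^2\le2\sum_i\mathsf I(\zeta_i;H_t)\le2\,\mathsf I(\zeta;H_t)\le20L(t-1)\epsilon^2.\tag{11}$$

The three steps use Pinsker's inequality, independence of the signs, and the KL chain rule against the instance with $\epsilon=0$.

The mean-variance gap at round $t$ is $s\epsilon\sum_i(\beta-\zeta_i\Delta_{i,t})$. Since $\sum_i\Delta_{i,t}^2\le L$, Cauchy–Schwarz and (11) show that its expectation is at least

$$sL\epsilon^2\big(\kappa/3-\sqrt{20(t-1)}\big).$$

Take $\epsilon=\omega/2$. Each of the first $\lceil\kappa^2/720\rceil$ rounds contributes at least $sL\kappa\epsilon^2/6$. The total is at least $s\kappa L/C$ on average over the signs, which proves (i).

For fairness, take instead $\epsilon^2=k/(80LT)$. This is allowed because $T\ge7\kappa^2K/L$. We have

$$\mathbb E\big[|\Delta_{i,t}-\zeta_i\beta|\mid H_t\big]\ge\beta(1-|\bar\zeta_{i,t}|),$$

and (11) gives $\sum_i\mathbb E|\bar\zeta_{i,t}|\le k/2$. Hence some instance has

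$$\mathbb E[\mathrm{FR}_T]\ge Tk\beta/2\ge\kappa\sqrt{LKT}/C.\tag{12}$$

**Part 2: Proof of the Tradeoff Lower Bound**

Define $q\ge0$ by $q^2=\frac1{40}\log_+(\kappa\sqrt{DLT}/B)$. If $q<1$, then (12) already proves (ii), so assume $q\ge1$. Set $\epsilon=q\sqrt{D/(LT)}$. From $B\ge L$ and the condition on $T$, we get $q^2\le(\log T)/40$ and $\epsilon\le\omega$.

Consider two instances. The first $k$ workers have value $y_0+\omega$ in instance 0 and $y_0+\omega-\epsilon$ in instance 1. The others have value $y_0+1/8$ in both. If $D=1$, all rewards are independent. If $D=L$, the first $k$ workers share one reward in each round, independent of the other rewards. In either case, the laws of the histories satisfy

$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le10(L/D)T\epsilon^2=10q^2.$$

In instance 0, the fair policy gives the first $k$ workers total probability $Lk/K$. In instance 1, this total is smaller by

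$$\frac{Lk(K-k)\kappa\epsilon}{K(17K/16-k\kappa\epsilon)}\ge\frac{L\kappa\epsilon}{5},$$

since $k(K-k)\ge2K^2/9$. Let $\Gamma=TL\kappa\epsilon/10=\kappa q\sqrt{DLT}/10$, and define

$$E=\Big\{\sum_{t\le T}\sum_{i\le k}p_{i,t}\ge TLk/K-\Gamma\Big\}.$$

In instance 0, $\mathrm{FR}_T\ge2\Gamma$ outside $E$. In instance 1, $\mathrm{MR}_T\ge s\Gamma/16$ on $E$, because the values of the two groups differ by at least $1/16$.

Suppose that $\mathbb E_0[\mathrm{FR}_T]\le\Gamma$. Then $\mathbb P_0(E)\ge1/2$. The data processing inequality gives

$$10q^2\ge\mathbb P_0(E)\log\frac1{\mathbb P_1(E)}-\log2,$$

so $\mathbb P_1(E)\ge e^{-20q^2}/4$. Meeting the budget in instance 1 then requires

$$B\ge\frac{\Gamma e^{-20q^2}}{64}=\frac{Bq\,e^{20q^2}}{640}>B,$$

a contradiction. Thus $\mathbb E_0[\mathrm{FR}_T]>\Gamma$. Taking the larger of this bound and (12) proves (ii). □

### C. Proof of Corollary III.2

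*Proof.* Let $C_1\ge1$ bound the absolute constant in the first inequality of Theorem II.3. Run MVFT with

$$\ell=\log_+\big(2C_1\kappa\sqrt{DLT}/B\big).$$

For a sufficiently large polynomial $C_\kappa$, the algorithm meets every budget $B\ge C_\kappa L$. When $T\ge C_\kappa K/L$, the additive term in its fairness bound is at most $\kappa\sqrt{LKT}$. Since $D\log(2C_1)\le CK$, the upper bound follows.

After enlarging $C_\kappa$ if necessary, $T\ge C_\kappa K/L$ also implies the horizon condition of Theorem III.1. Part (ii) of that theorem gives the matching lower bound. □
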